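# A short convergence proof for a nonmonotone adaptive trust-region method with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Kimiaei (Calcolo, 2017) proved that every accumulation point of his nonmonotone trust-region method for box-constrained, continuously differentiable equations is stationary for the least-squares merit function. We give a short, self-contained proof of this theorem. It rests on one observation: the reference value puts a fixed positive weight on the current function value, so a fixed fraction of each accepted predicted reduction passes to the maximum over the memory window. Of the four original hypotheses, only the Cauchy decrease condition is needed. If the Jacobians at the iterates are bounded, the stationarity residual also has lower limit zero. It tends to zero if it is, in addition, uniformly continuous on the iterates, and an example shows that this last condition cannot be omitted. Finally, one argument gives the superlinear convergence of the three Newton-type variants under their original nonsingularity conditions.

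**Keywords** Nonlinear equations · Box constraints · Nonmonotone trust-region method · Global convergence · Superlinear convergence

**Mathematics Subject Classification** 90C30 · 65H10 · 65K05

## 1 Introduction

The problem studied in this paper is

$$F(x)=0,\qquad x\in\Omega:=\{x\in\mathbb R^n \mid l\le x\le u\},\tag{1}$$

where $-\infty\le l_i<u_i\le+\infty$ and $F$ is a continuously differentiable map from an open neighbourhood of $\Omega$ to $\mathbb R^n$. Put

$$f(x):=\tfrac12\|F(x)\|^2,\qquad p(x):=P_\Omega(x-\nabla f(x))-x.$$

A point $x^*\in\Omega$ is *stationary* if $\nabla f(x^*)^T(x-x^*)\ge0$ for all $x\in\Omega$. By the projection theorem, this means $p(x^*)=0$.

Kimiaei [10] proposed a nonmonotone trust-region method for (1). His main global result, [10, Theorem 1], states that all accumulation points of the iterates are stationary. It assumes a Cauchy decrease condition, a bound on the steps in terms of $p$, bounded Jacobians, and uniform continuity of $f$ on a level set. The core of the proof is the induction of Grippo, Lampariello and Lucidi [6]. It goes backwards from the index at which the recent function values are largest, and shows alternately that steps tend to zero and that function values have a common limit. Two further lemmas provide infinitely many successful iterations and a lower bound on the radius.

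This induction is still used for acceptance rules based on a maximum, see [7, 11]. A one-step decrease is available when the reference value is a recursive average [3, 13], but the reference value of [10] obeys no such recursion. For a direct-search method with the maximum rule, Ding, Tran and Vicente [4] obtain a one-step decrease from a specially corrected merit function.

We use instead the fact that the reference value of [10] gives weight at least $\lambda>0$ to the current function value. Iterating one scalar inequality forwards then shows that the accepted predicted reductions are summable. This step involves neither distances between iterates nor continuity of $f$. The main theorem follows from the usual small-radius argument [2], and only the Cauchy decrease condition is required.

Three earlier ideas are close to this one.

- Summability for weighted reference values goes back to Ulbrich [12]. It is proved by an induction that carries a weighted sum over all previous successful iterations. It appears in this form in [10, Remark 1 and (40)], after the main theorem, and requires a reindexing of the weights. Our derivation avoids both the weighted sum and the reindexing, at the price of a larger constant.
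- Jia and Wang [7, Proposition 5.1] bound a proximal gradient step by the decrease of the maximum over one memory window. Our estimate has the same form. Theirs concerns the pure maximum rule and relies on a locally Lipschitz gradient and on the induction of [6].
- Propagating a gap through averages whose weights are bounded below is a standard device in the study of consensus algorithms [1].

Section 2 states the method. Section 3 proves the main theorem (Lemmas 1 and 2 and Theorem 1) and then treats the other global statements of [10], one of which needs an additional hypothesis. Section 4 covers local convergence, and Section 5 contains final remarks. No result of [10] is used in the proofs.

*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $P_X$ is the Euclidean projection onto a closed convex set $X$. We write $f^k:=f(x^k)$, $F^k:=F(x^k)$ and $J_k:=F'(x^k)$. Index sets used as subscripts select subvectors and submatrices.

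## 2 Trust-region algorithm

We recall the acceptance rule, the radius update and the assumptions of [10].

### 2.1 Nonmonotonicity technique

Fix an integer $M\ge1$ and a number $\lambda\in(0,1/M]$. The memory lengths satisfy $m(0)=0$ and $0\le m(k)\le\min\{m(k-1)+1,M\}$. If $m(k)\ge1$, choose weights $\lambda_{k,j}\ge\lambda$, $0\le j<m(k)$, with sum one, and set

$$R_k:=\max\Big\{f^k,\ \sum_{j=0}^{m(k)-1}\lambda_{k,j}f^{k-j}\Big\}.$$

If $m(k)=0$, set $R_k:=f^k$. Let $Q^0:=1$ and $Q^k:=\eta^{k-1}Q^{k-1}+1$, where $\eta^{k-1}\in[0,1]$. The reference value, denoted by $\widetilde C^k_\lambda$ in [10], is

$$C_k:=\Big(1-\frac1{Q^k}\Big)R_k+\frac1{Q^k}f^k .$$

For the analysis we introduce the maximum over a window of fixed length,

$$W_k:=\max\{f^j\mid \max\{0,k-M+1\}\le j\le k\}.$$

**Lemma 1** *For every $k$, we have $f^k\le C_k\le\lambda f^k+(1-\lambda)W_k$.*

*Proof* Every value in the sum defining $R_k$ is at most $W_k$, and $f^k$ has weight at least $\lambda$. Hence $f^k\le R_k\le\lambda f^k+(1-\lambda)W_k$. Since $Q^k\ge1$, the number $C_k$ lies between $f^k$ and $R_k$. □

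### 2.2 Adaptive radius strategy

Choose $0<\rho_1<\rho_2<1$, $0<\sigma_1<1<\sigma_2$ and $0<\Delta_{\min}<\Delta_{\max}$, and put

$$\widehat C_k:=\Big(1-\frac1{Q^k}\Big)\max_{0\le j\le m(k)}\|F^{k-j}\|+\frac1{Q^k}\|F^k\|.$$

In terms of the acceptance ratio $r_k$ defined below, the next radius is

$$\Delta_{k+1}:=\begin{cases}\sigma_1\Delta_k,& r_k<\rho_1,\\ P_{[\Delta_{\min},\Delta_{\max}]}(\widehat C_{k+1}),&\rho_1\le r_k<\rho_2,\\ P_{[\Delta_{\min},\Delta_{\max}]}(\sigma_2\widehat C_{k+1}),& r_k\ge\rho_2.\end{cases}\tag{2}$$

Thus the radius is at least $\Delta_*:=\min\{\Delta_0,\Delta_{\min}\}$ at the start and after every accepted step. This safeguard is credited in [10] to Jiang, Fukushima, Qi and Sun [8].

### 2.3 Algorithm

The model and the set of admissible steps at iteration $k$ are

$$q_k(d):=\tfrac12\|F^k+J_kd\|^2,\qquad \Omega_k:=\{d\mid x^k+d\in\Omega,\ \|d\|_\infty\le\Delta_k\}.$$

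**Algorithm 1**

- (S.0) Choose $x^0\in\Omega$ and $\Delta_0>0$, and set $k:=0$.
- (S.1) Stop if $p(x^k)=0$.
- (S.2) Choose a step $d^k\in\Omega_k$ and put $\operatorname{pred}_k:=q_k(0)-q_k(d^k)$.
- (S.3) Compute $r_k:=\big(C_k-f(x^k+d^k)\big)/\operatorname{pred}_k$. If $r_k\ge\rho_1$, the iteration is *successful* and $x^{k+1}:=x^k+d^k$. Otherwise it is *unsuccessful* and $x^{k+1}:=x^k$.
- (S.4) Update the radius by (2), increase $k$ by one, and return to (S.1).

As in [10], we suppose that the algorithm does not stop. The hypotheses of [10, Theorem 1] are the following.

**Assumption 1** There are constants $c,c_1,c_2>0$ such that, for all $k$,

(a) $\|d^k\|_\infty\le c\|p(x^k)\|_\infty$;

(b) $\displaystyle \operatorname{pred}_k\ge c_1\|p(x^k)\|_\infty\min\Big\{\frac{\|p(x^k)\|_\infty}{\|J_k^TJ_k\|},\ c_2\|p(x^k)\|_\infty,\ \Delta_k\Big\}$,

where a quotient with denominator zero is read as $+\infty$.

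**Assumption 2** The sequence $\{J_k\}$ is bounded.

**Assumption 3** The function $f$ is uniformly continuous on $\{x\in\Omega\mid f(x)\le f^0\}$.

Assumption 1 (b) is the Cauchy decrease condition, and it gives $\operatorname{pred}_k>0$. None of our proofs uses Assumption 1 (a) or Assumption 3.

## 3 Global convergence

### 3.1 A technical result

Let $a_k:=\rho_1\operatorname{pred}_k$ if iteration $k$ is successful, and $a_k:=0$ otherwise.

**Lemma 2** *Under Assumption 1 (b), the sequence $\{W_k\}$ is nonincreasing and*

$$W_k-W_{k+M}\ge\lambda^{M-1}a_k\quad\text{for all }k.\tag{3}$$

*In particular, $\sum_k a_k<\infty$.*

*Proof* We have $f^{j+1}\le C_j-a_j$ for every $j$. This is the acceptance test if iteration $j$ is successful, and it is the inequality $f^j\le C_j$ otherwise. Lemma 1 therefore gives

$$f^{j+1}\le\lambda f^j+(1-\lambda)W_j-a_j.\tag{4}$$

Hence $f^{j+1}\le W_j$, and so $W_{j+1}\le W_j$.

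Fix $k$. For $j\ge k$ we may replace $W_j$ by $W_k$ in (4), which yields

$$W_k-f^{j+1}\ge\lambda\,(W_k-f^j)+a_j.$$

Starting from $W_k-f^k\ge0$, we obtain $W_k-f^{k+i}\ge\lambda^{i-1}a_k$ for all $i\ge1$. Since $W_{k+M}$ is the largest of $f^{k+1},\dots,f^{k+M}$, this proves (3). Summing (3) and using $0\le W_k\le f^0$ gives $\lambda^{M-1}\sum_k a_k\le Mf^0$. □

### 3.2 Main global convergence results

The next theorem contains [10, Theorem 1].

**Theorem 1** *Let $\{x^k\}$ be generated by Algorithm 1, and let Assumption 1 (b) hold. Then every accumulation point of $\{x^k\}$ is stationary.*

*Proof* Suppose that $x^*$ is an accumulation point with $p(x^*)\ne0$. Choose a compact neighbourhood $U$ of $x^*$ in $\Omega$ on which $p$ does not vanish. On $U$, the function $\|p\|_\infty$ has a positive minimum and $F'$ is bounded. By Assumption 1 (b), there is $\gamma>0$ such that

$$\operatorname{pred}_k\ge\gamma\min\{1,\Delta_k\}\quad\text{whenever }x^k\in U.\tag{5}$$

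Since $q_k(d)\ge f^k+\nabla f(x^k)^Td$, the mean value theorem gives a point $\xi^k\in\Omega$ between $x^k$ and $x^k+d^k$ with

$$f(x^k+d^k)-q_k(d^k)\le\|\nabla f(\xi^k)-\nabla f(x^k)\|_1\,\Delta_k .$$

The gradient is uniformly continuous on bounded subsets of $\Omega$. Hence there is $\tau\in(0,\min\{1,\Delta_*\}]$ such that the right-hand side is at most $(1-\rho_1)\gamma\Delta_k$ whenever $x^k\in U$ and $\Delta_k\le\tau$. For such $k$, the inequality $C_k\ge f^k=q_k(0)$ and (5) give

$$C_k-f(x^k+d^k)\ge\operatorname{pred}_k-(1-\rho_1)\gamma\Delta_k\ge\rho_1\operatorname{pred}_k,$$

so the iteration is successful.

Now consider what happens each time the algorithm starts at, or moves to, a point of $U$. The radius is then at least $\Delta_*\ge\tau$. Each unsuccessful iteration keeps the point and multiplies the radius by $\sigma_1$, and it can occur only while the radius exceeds $\tau$. A successful iteration $j$ therefore takes place at this point, with $\Delta_j\ge\sigma_1\tau$. By (5), $a_j\ge\rho_1\gamma\sigma_1\tau$. Since $x^k\in U$ for infinitely many $k$, there are infinitely many such $j$. This contradicts Lemma 2. □

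Lemma 2 also gives the statements that do not presuppose an accumulation point. Part (a) below contains [10, Theorem 2], and part (b) is a corrected form of [10, Theorem 3]. The passage from (a) to (b) is the classical one, see [2].

**Theorem 2** *Let $\{x^k\}$ be generated by Algorithm 1, and let Assumptions 1 (b) and 2 hold.*

(a) *We have $\liminf_{k\to\infty}\|p(x^k)\|_\infty=0$.*

(b) *If $p$ is uniformly continuous on the set of iterates, in particular if $\{x^k\}$ is bounded, then $p(x^k)\to0$.*

*Proof* Fix $\delta>0$ and let $K:=\{k\mid\|p(x^k)\|_\infty\ge\delta\}$. The Jacobians are bounded and $\Delta_k\le\max\{\Delta_0,\Delta_{\max}\}$. Hence Assumption 1 (b) gives $\gamma>0$ with $\operatorname{pred}_k\ge\gamma\Delta_k$ for $k\in K$. Thus $a_k\ge\rho_1\gamma\|x^{k+1}-x^k\|_\infty$ for $k\in K$, and Lemma 2 yields

$$\sum_{k\in K}\|x^{k+1}-x^k\|_\infty<\infty.\tag{6}$$

If $K$ contained all large $k$, the iterates would converge to a point where $\|p\|_\infty\ge\delta$, contrary to Theorem 1. This proves (a).

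For each $k$, let $k'$ be the first index with $k'\ge k$ and $k'\notin K$. The distance $\|x^{k'}-x^k\|_\infty$ is bounded by a tail of (6), so it tends to zero. Uniform continuity then gives $\limsup_k\|p(x^k)\|_\infty\le\delta$. As $\delta$ was arbitrary, (b) follows. □

### 3.3 A counterexample

In [10, Theorem 3], the limit $p(x^k)\to0$ is asserted under Assumptions 1 and 2 alone. The last step of that proof appeals to continuity of $p$ where uniform continuity is needed. The assertion can fail, even if Assumption 3 is added.

**Proposition 1** *There is an instance of (1) with $n=1$ and a run of Algorithm 1 for which Assumptions 1–3 hold and $p(x^k)=1$ for infinitely many $k$.*

*Proof* Let $\Omega:=[0,\infty)$ and $\varepsilon_j:=2^{-j-2}$ for $j=0,1,\dots$. Define a continuous function $h:\mathbb R\to(0,1]$ as follows. It equals $1$ on $(-\infty,0]$ and at the integers, equals $\varepsilon_j$ on $[j+\varepsilon_j,\,j+1-\varepsilon_j]$, and is affine on the remaining intervals. Since $\int_j^{j+1}h\le3\varepsilon_j$, we may put

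$$F(x):=\Big(1+2\int_x^\infty h(t)\,dt\Big)^{1/2}.$$

Then $F$ is continuously differentiable, $F\ge1$, $f'=-h$ and $|F'|=h/F\le1$. So Assumptions 2 and 3 hold, and $p=h$ on $\Omega$.

Take $d^k:=\min\{h(x^k),\Delta_k\}$, which is the Cauchy step of [10, Algorithm 2]. Then

$$\tfrac12h(x^k)d^k\le\operatorname{pred}_k\le h(x^k)d^k,$$

so Assumption 1 holds. Choose $x^0=0$, $\Delta_0=\Delta_{\max}=\sigma_1=\frac12$ and $\rho_1\le\frac12$. The other parameters are arbitrary. Since $\widehat C_k\ge1$, every successful iteration resets the radius to $\frac12$.

Suppose that the algorithm is at the integer $j$ with radius $\frac12$. It tries the steps $\frac12,\frac14,\dots$ in turn. The step $\varepsilon_j$ is accepted if it is reached, because it lowers $f$ by at least $\varepsilon_j/2$ and its predicted reduction is at most $\varepsilon_j$. The next point therefore lies on the grid $j+\varepsilon_j\mathbb Z$, inside $[j+\varepsilon_j,\,j+1-\varepsilon_j]$.

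At each such grid point the step is $\varepsilon_j$. It is accepted, since it lowers $f$ by at least $\varepsilon_j^2\ge\operatorname{pred}_k$. The algorithm thus arrives at $j+1$ with radius $\frac12$. By induction it visits every nonnegative integer, and there $p=1$. □

## 4 Local convergence

### 4.1 The Newton-type steps

Algorithms 3–5 of [10] first try a Newton-type step $s^k\in\Omega_k$, and they accept it if its ratio in (S.3) is at least $\rho_1$. Otherwise they try another step or declare the iteration unsuccessful. The radius is updated by (2), using the ratio of the step finally tested. The three choices of $s^k$ are as follows.

(i) *Projected step* [12]: $s^k:=P_{\Omega_k}(-J_k^{-1}F^k)$.

(ii) *Active-set step* [5, 9]: Fix $\kappa>0$ and $0<\delta<\frac12\min_i(u_i-l_i)$, and put $\delta_k:=\min\{\delta,\kappa\|F^k\|^{1/2}\}$. Let $A$ be the set of indices $i$ for which $x_i^k$ is within $\delta_k$ of $l_i$ or $u_i$, and let $I$ be its complement. For $i\in A$, choose $v_i$ so that $x_i^k+v_i$ equals that bound. Determine $v_I$ from $(F^k+J_kv)_I=0$, and set $s^k:=P_{\Omega_k}(v)$.

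(iii) *Exact step:* $s^k$ minimizes $q_k$ over $\Omega_k$.

### 4.2 Main local convergence result

The following theorem contains [10, Theorems 4–6] and does not need Assumption 2. The proof compares each step with $x^*-x^k$, which is itself admissible near $x^*$.

**Theorem 3** *Let $x^*$ be an accumulation point of a sequence generated by one of these variants, with $F(x^*)=0$ and $F'(x^*)$ nonsingular. In case (ii), suppose also that $F'(x^*)_{I_*I_*}$ is nonsingular, where $I_*:=\{i\mid l_i<x_i^*<u_i\}$. Then $s^k$ is accepted for all large $k$, and $\{x^k\}$ converges superlinearly to $x^*$.*

*Proof* Consider iterations with $\Delta_k\ge\Delta_*$, and write $e:=x^*-x^k$. Then $e\ne0$, since the algorithm has not stopped. The estimates below hold uniformly over these iterations as $e\to0$. For small $e$, the inverse $J_k^{-1}$ exists and is bounded, and for some constant $\beta>0$,

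$$e\in\Omega_k,\qquad w:=F^k+J_ke=o(\|e\|),\qquad\|F^k\|\ge\beta\|e\|.$$

We claim that $s^k$ is defined and

$$s^k-e=o(\|e\|).\tag{7}$$

In case (i), the projection is nonexpansive and fixes $e$, so $\|s^k-e\|\le\|J_k^{-1}w\|$.

In case (ii), $\delta_k\to0$ as $e\to0$, while $\delta_k\ge\|e\|_\infty$ for small $e$. Hence $I=I_*$ and $v_A=e_A$. It follows that $(J_k)_{II}(v-e)_I=-w_I$, so $v-e=o(\|e\|)$. Projecting onto $\Omega_k$ does not increase the distance to $e$.

In case (iii), $\|F^k+J_ks^k\|\le\|w\|$, and hence $\|J_k(s^k-e)\|\le2\|w\|$. This proves (7) in all cases.

By (7), both $F(x^k+s^k)$ and $F^k+J_ks^k$ are $o(\|e\|)$. Thus $f(x^k+s^k)$ and $q_k(s^k)$ are $o(f^k)$. Since $C_k\ge f^k$, for small $e$ we get

$$\frac{C_k-f(x^k+s^k)}{q_k(0)-q_k(s^k)}\ge\frac{f^k-f(x^k+s^k)}{f^k-q_k(s^k)}=1+o(1)\ge\rho_1.$$

Consequently there is a ball $B$ centred at $x^*$ with the following property. If $x^k\in B$ and $\Delta_k\ge\Delta_*$, then $s^k$ is accepted, $\|x^{k+1}-x^*\|\le\frac12\|x^k-x^*\|$, and $\Delta_{k+1}\ge\Delta_*$.

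The first index $k$ with $x^k\in B$ is either zero or follows a successful iteration, so $\Delta_k\ge\Delta_*$. By induction, the property applies at all later iterations. Hence $x^k\to x^*$, and (7) gives the superlinear rate. □

## 5 Final remarks

The proof of Theorem 1 uses the reference value only through the two inequalities of Lemma 1. It therefore applies to every reference value satisfying them, for example $\theta_kf^k+(1-\theta_k)W_k$ with $\lambda\le\theta_k\le1$.

The condition $\lambda>0$ is part of the definition of the method in [10], and Lemma 2 depends on it. We make no claim about the pure maximum rule $C_k=W_k$, for which the induction of [6] remains available under its additional hypotheses.
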